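# A Short Proof of Structural Controllability for Leader-Follower Connected Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits single-integrator *followers* that run the consensus law over a fixed undirected graph, with one free weight per edge, and are driven by one or more *leaders*. Kazemi, Zamani, and Chen showed that such a network is structurally controllable exactly when each connected component of the graph contains a leader. We give a short proof whose only tool from control theory is Kalman's rank condition. It handles any number of leaders at once, yields positive weights on all edges, and needs neither eigenvalues nor a general criterion for parameterized systems.

## I. Introduction

Lin [1] called a linear system structurally controllable if it is controllable for some values of its free parameters, and he characterized this property by a graph. His theorem requires the nonzero entries of the pair $(A,B)$ to vary independently. The leader-follower consensus networks of Tanner [2] violate this requirement in two ways: $A$ is symmetric, and each row of $[A\;\;B]$ sums to zero.

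Connectivity conditions for the structural controllability of these networks were stated in [3] for a single leader and in [4] for multiple leaders. The problem was also studied in [5] under the name of weight controllability. Kazemi, Zamani, and Chen [6] pointed out that the arguments in [3] and [4] overlook the dependence among the entries, and they gave a proof that accounts for it. Their proof rests on a theorem of Liu and Morse [7], which combines a rank condition over all subsets of the parameters with a spanning tree condition on an auxiliary transfer graph. The latter condition is verified through a quotient of a line graph.

Other routes are now available. The authors of [8] treated directed networks of higher-order agents by induction along a spanning tree, using the Popov-Belevitch-Hautus (PBH) test and a Schur complement. Their argument uses a block triangular state matrix, which symmetric weights do not allow. Undirected networks with vector weights were considered in [9]. The reference [10] approached the connectivity condition through cacti, a distance bound, and PBH ranks.

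The theorem can also be deduced from spectral graph theory. For generic weights, the Laplacian of a connected graph has simple eigenvalues and eigenvectors without zero entries [11], so the PBH test applies. A recent proof of this fact, as part of a stronger result, is given in [12]. It attaches one leaf at a time with a small weight. Each step uses Weyl's inequality, a perturbation bound for the old eigenvectors, and a separate analysis of the new eigenvector.

In this paper, we prove Theorems 1 and 2 of [6] together by one elementary induction. We also attach one follower at a time with a small weight $t$. The obstacle is that the controllability matrix loses rank at $t=0$, so continuity alone gives nothing. We therefore work with the matrix
$$
[\,\mathbf 1\;\;B\;\;AB\;\;\cdots\;\;A^{n-2}B\,],
$$
where $n$ is the number of followers and $\mathbf 1$ is the all-ones vector. This matrix has full rank at $t=0$, and multiplication by $A$ carries its columns into the controllable subspace. This observation replaces both the criterion of [7] and the spectral analysis.

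The ingredients are not new. Induction on the vertices appears in [8] and [12], and the small weight appears in [12, Sec. 4.2], which is the closest argument to ours. The invertibility of $A$ and the identity $A\mathbf 1=-B\mathbf 1$ are standard. In particular, [13] relates single-leader controllability to the absence of eigenvectors of $A$ orthogonal to $\mathbf 1$. Our contribution is to run the induction on the matrix above, a step that we have not seen elsewhere. We did not have access to the text of [5], so our comparison does not cover its proof.

Section II recalls the rank condition and the graph terminology, and Section III describes the network. Section IV proves the theorem, with no need to treat a single leader first. Section V concludes.

## II. Preliminaries

### A. Structural Controllability

Consider the system $\dot x=Ax+Bu$ with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times l}$. The following classical test is the only result that our proof quotes.

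**Proposition 1** (Kalman [14]). *The pair $(A,B)$ is controllable if and only if the controllability matrix*
$$
K(A,B)=[\,B\;\;AB\;\;\cdots\;\;A^{n-1}B\,] \tag{1}
$$
*has rank $n$.*

As in [6] and [7], a pair $(A(w),B(w))$ that depends on a real parameter vector $w$ is called *structurally controllable* if it is controllable for at least one value of $w$.

### B. Graph Notation

Let $\mathcal G$ be a finite undirected graph without self-loops or multiple edges. We write $\mathcal N_i$ for the set of neighbors of node $i$. Each edge $\{i,j\}$ carries one real weight $w_{ij}=w_{ji}$, and the vector $w$ lists these weights. The *distance* from a node to a set of nodes is the least number of edges on a path from the node to the set. The all-ones vector in $\mathbb R^k$ is denoted by $\mathbf 1_k$.

## III. Problem Formulation

The nodes of $\mathcal G$ are $n+l$ agents with scalar states, where $n,l\ge1$. Agents $1,\dots,n$ are followers, and their states form the vector $x$. The other $l$ agents are leaders, and their states form the input $u$. With $z=(x,u)\in\mathbb R^{n+l}$, the consensus law for the followers is
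$$
\dot x=Ax+Bu, \tag{2}
$$
where $A=A(w)$ and $B=B(w)$ are defined by
$$
(Ax+Bu)_i=\sum_{j\in\mathcal N_i}w_{ij}(z_j-z_i),\qquad i=1,\dots,n. \tag{3}
$$
The right side of (3) vanishes when all entries of $z$ equal one. Hence, for all weights,
$$
A\mathbf 1_n=-B\mathbf 1_l. \tag{4}
$$

**Definition III.1.** The graph $\mathcal G$ is *leader-follower connected* if each of its connected components contains a leader. Equivalently, every follower is joined to some leader by a path.

For $l=1$, this says that $\mathcal G$ is connected.

**Example III.1.** We borrow the running example of [6]. Follower 1 is joined to the leader, to follower 2, and to follower 3 by edges of weights $w_1$, $w_2$, and $w_3$, respectively. Then
$$
A=\begin{bmatrix}-w_1-w_2-w_3&w_2&w_3\\ w_2&-w_2&0\\ w_3&0&-w_3\end{bmatrix},\qquad
B=\begin{bmatrix}w_1\\0\\0\end{bmatrix},
$$
and (4) reads $A\mathbf 1_3=-B$.

## IV. Structural Controllability of Multi-Agent Systems under One or More Leaders

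We begin with a standard fact and include its proof for completeness.

**Lemma IV.1.** *If $\mathcal G$ is leader-follower connected and all weights are positive, then $A$ is invertible.*

### Proof of Lemma IV.1

Suppose that $Ax=0$ with $x\neq0$. After a change of sign, we may assume that $\mu=\max_i x_i>0$. Put $z=(x,0)$. If $i$ is a follower with $z_i=\mu$, then the terms of the sum in (3) are nonpositive and add up to zero. Thus $z_j=\mu$ for every neighbor $j$ of $i$. Repeating this along a path from $i$, we reach a leader with value $\mu$. This is impossible, because $z$ vanishes at the leaders. ∎

We now state the main result. The case $l=1$ is Theorem 1 of [6], and the case $l>1$ is Theorem 2 of [6].

**Theorem 1.** *Consider the system (2) on a fixed undirected graph $\mathcal G$ with $l\ge1$ leaders. It is structurally controllable if and only if $\mathcal G$ is leader-follower connected. In that case, it is controllable for some weights that are all positive.*

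### Proof of Sufficiency

We construct positive weights by induction on $n$. If $n=1$, the follower is adjacent to a leader, so any positive weights give $K(A,B)=B\ne0$.

Let $n\ge2$. Number the followers so that follower $n$ has the greatest distance to the set of leaders, and delete it. A shortest path from any other follower to that set avoids follower $n$, so the remaining graph is leader-follower connected. By induction, it has positive weights for which its pair $(A',B')$ is controllable. Thus $K(A',B')$ has rank $n-1$.

Keep these weights, restore follower $n$, and give each of its edges the weight $t$. Denote the resulting pair by $(A_t,B_t)$, and set
$$
M_t=[\,\mathbf 1_n\;\;B_t\;\;A_tB_t\;\;\cdots\;\;A_t^{n-2}B_t\,].
$$
At $t=0$, the restored edges contribute nothing to (3), so
$$
A_0=\begin{bmatrix}A'&0\\0&0\end{bmatrix},\qquad
B_0=\begin{bmatrix}B'\\0\end{bmatrix},\qquad
M_0=\begin{bmatrix}\mathbf 1_{n-1}&K(A',B')\\1&0\end{bmatrix}.
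$$
Hence $M_0$ has rank $n$. The minors of $M_t$ are continuous in $t$, so $M_t$ has rank $n$ for some $t>0$. For this $t$, the matrix $A_t$ is invertible by Lemma IV.1. Therefore $A_tM_t$ has rank $n$. By (4),
$$
A_tM_t=[\,-B_t\mathbf 1_l\;\;A_tB_t\;\;\cdots\;\;A_t^{n-1}B_t\,]. \tag{5}
$$
Every column of (5) lies in the column space of $K(A_t,B_t)$. So $K(A_t,B_t)$ has rank $n$, and $(A_t,B_t)$ is controllable by Proposition 1. ∎

### Proof of Necessity

Let $S$ be the node set of a component without a leader, and take any real weights. By (3), if $x$ vanishes on $S$, then so does $Ax+Bu$ for every $u$. It follows that the columns of $B,AB,A^2B,\dots$ all vanish on $S$. Thus $K(A,B)$ has a zero row, and $(A,B)$ is not controllable. ∎

**Example IV.1.** In Example III.1, fix $w_1,w_2>0$ and put $w_3=t$. Direct computation gives
$$
\det M_t=w_1^2(w_2-t),\qquad \det A_t=-w_1w_2t.
$$
By (5),
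$$
\det K(A_t,B_t)=-\det A_t\,\det M_t=w_1^3w_2\,t\,(w_2-t).
$$
The zero at $t=0$ comes entirely from the factor $\det A_t$, which Lemma IV.1 controls. The zero at $t=w_2$ shows that an arbitrary positive $t$ would not do.

**Remark IV.1.** Sufficiency was proved with positive weights, and necessity for all real weights. Theorem 1 therefore holds whether the admissible weights are taken to be real, nonzero, or positive. Moreover, if $\mathcal G$ is leader-follower connected, then some $n\times n$ minor of (1) is a nonzero polynomial in $w$. The system is then controllable for all weights outside a set of Lebesgue measure zero.

**Remark IV.2.** The construction respects the constraint $w_{ij}=w_{ji}$, but no step relies on it. The proof thus also gives the known directed version (cf. [8]). There, each directed edge has its own weight, $\mathcal N_i$ is the set of nodes with an edge into $i$, and the condition is that every follower can be reached from a leader. For sufficiency, paths to the leaders are traced against the direction of the edges. For necessity, $S$ is the set of followers that no leader reaches.

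## V. Conclusion

We gave a direct proof that a single-integrator consensus network with a fixed topology and free edge weights is structurally controllable if and only if it is leader-follower connected. Apart from Kalman's test and continuity, the proof uses two facts: the rows of $[A\;\;B]$ sum to zero, and $A$ is invertible when the graph is leader-follower connected and the weights are positive. The zero row sums, which prevent the use of Lin's theorem, are exactly what supplies the extra dimension at each step of the induction.
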